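# On Polylogarithmic Horizon Dependence for Unstable Reinforcement Learning with a Fixed Number of Modes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. (2023) model the cost $V_T$ of an unstable reinforcement learning problem with horizon $T$ as a sum of $m$ exponential modes. For smooth, Lipschitz, locally strongly convex growth factors, they prove that gradient descent on $\log V_T$ converges linearly. Their learning rates can require $\Omega(T^2\log(1/\varepsilon))$ updates. We keep their update and assumptions and change only the learning rates. For fixed $m$ and fixed regularity constants, $O((\log T)^{12m}\log(1/\varepsilon))$ updates then suffice, in any parameter dimension. Without convexity, if the smoothness and Lipschitz bounds hold globally, the same rule reaches an $\varepsilon$-stationary point of $T^{-1}\log V_T$ from any initial policy in $O((\log T)^{12m}\varepsilon^{-2})$ updates. Both results use exact costs and gradient norms, and tolerate sufficiently small inverse-polylogarithmic relative errors in the updates. Under such errors, every learning-rate rule needs $(\log T)^{m-1-o(1)}\log(1/\varepsilon)$ updates in the worst case for small $\varepsilon$. The constants are very large, so the improvement is asymptotic in $T$.

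## 1 INTRODUCTION

An unstable policy incurs a cost that grows exponentially with the horizon, and the curvature of that cost grows with it. Zhang et al. (2023) address this by taking gradient steps on $\log V_T$. Their Theorem 3.15 shows that the distance to the optimum contracts when

$$\eta_l<\frac{\underline C}{L_1T+L_2^2T(T-1)}.\tag{1}$$

Here $\underline C$, $L_1$ and $L_2$ are a lower bound, a smoothness constant and a Lipschitz constant for the growth factors of the modes.

The logarithm leaves a polynomial dependence on $T$. Where two modes compete, the cost has a narrow valley whose condition number can be of order $T$, and a monotone mapping does not change its shape. However, only $m$ directions are stiff at any point, although they are unknown and rotate as the policy moves. We show that a scalar learning rate can exploit this fact.

- Under the assumptions of Zhang et al., a rule driven by costs and gradient norms converges linearly with a factor $(\log T)^{12m}$ in place of $T^2$, independently of the dimension (Theorem 3.4).
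- For globally smooth and Lipschitz growth factors, convexity can be dropped. The rule finds approximate stationary points from any start, and converges linearly under gradient dominance (Theorem 3.5).
- When updates carry inverse-polylogarithmic relative errors, the exponent of $\log T$ must be linear in $m$ (Theorem 3.7). Even with exact updates, rates prescribed as continuous functions of the cost need $\Omega(\sqrt T\log(1/\varepsilon))$ updates (Proposition 3.8).

## 2 RELATED WORK

**Acceleration.** For condition number $\kappa$, momentum gives $O(\sqrt\kappa\log(1/\varepsilon))$ iterations (Nesterov, 2004). The silver step sizes of Altschuler & Parrilo (2025) give $O(\kappa^{0.787}\log(1/\varepsilon))$ without momentum, and the silver exponent is optimal for predetermined schedules (Liu & Ye, 2026; Jeong & Hong, 2026). Since $\kappa$ can be of order $T$, these guarantees are polynomial in the horizon. So is the bound of Carmon et al. (2018) for weakly convex functions, which gives $\tilde O(\sqrt T\varepsilon^{-2})$ here.

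**Long and short steps.** The closest algorithm is Big-Step-Little-Step (Kelner et al., 2022), from which we take the idea of repairing each long step recursively. Its bounds contain a factor $\log^{m-1}\kappa$, for sums of $m$ well-conditioned convex functions on fixed orthogonal subspaces. Our modes interact, may be nonconvex, and have no fixed subspaces. Davis et al. (2024) interlace short steps with Polyak steps along a curved ravine and obtain a local, nearly linear rate under fourth-order growth. Our decaying cycles of doubling length resemble the warm restarts of Loshchilov & Hutter (2017).

**Structured objectives.** Prox-linear methods (Drusvyatskiy & Paquette, 2019) remove stiffness by accessing each component separately, whereas we observe only the total cost. Zhang & Sra (2025) use bundle methods for functions with finitely many unknown smooth pieces. Cutting-plane methods depend logarithmically on $\kappa$ but pay for the dimension. We know of no published bound for log-mapped gradient descent that is both dimension-free and subpolynomial in $T$.

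## 3 LOGARITHMIC MAPPING WITH NESTED LEARNING RATES

### 3.1 Problem formulation

Let $T\ge2$, let $h(x)=\sum_{t=0}^Tx^t$, and let $\Theta\subseteq\mathbb R^n$ be convex. The following are Assumptions 3.2, 3.4 and 3.5 of Zhang et al., in the form their proofs use. We do not need their lower bound $\underline C$.

**Assumption 3.1.** On $\Theta$, $V_T(\theta)=\sum_{k=1}^md_kh(\phi_k(\theta))$ with $d_k>0$ and $\phi_k>0$.

**Assumption 3.2.** On $\Theta$, each $\phi_k$ is twice differentiable, $\|\nabla^2\phi_k\|\le L_1$ and $\|\nabla\phi_k\|\le L_2$.

**Assumption 3.3.** $\Theta$ is the closed ball of radius $R$ about a minimizer $\theta_*$ of $V_T$, and each $\phi_k$ is $\alpha$-strongly convex on it. We write $\overline C$ for an upper bound on the $\phi_k$ over this ball.

We study the update

$$\theta_{l+1}=\theta_l-\eta_l\big(\nabla\log V_T(\theta_l)+\tilde e_l\big),\qquad\|\tilde e_l\|\le\nu\|\nabla\log V_T(\theta_l)\|.\tag{2}$$

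The case $\nu=0$ is the update of Zhang et al. For $\nu>0$, an adversary may choose $\tilde e_l$ after seeing $\eta_l$. Costs and gradient norms are observed exactly.

### 3.2 The learning-rate rule

Let $d=\sum_kd_k$, which is the cost at time zero. Define

$$f(\theta)=\Big(\frac{V_T(\theta)}{(T+1)d}\Big)^{1/T},\qquad\Lambda_0=L_1+2TL_2^2.$$

Then $\nabla f=(f/T)\nabla\log V_T$. A *step of size $\gamma$* means update (2) with $\eta_l=\gamma f(\theta_l)/T$. Given $\Lambda>0$ and an integer $J\ge2$, set

$$\tau_j=2^j/\Lambda,\quad K=10^4m,\quad N=4\cdot10^{20}m^4J,\quad M=(4NJ^3)^{3m}=(2\cdot10^5mJ)^{12m}.$$

**Algorithm 1.** Repeat *rounds*, each consisting of one call Halve(1). Stop if a round would start with zero gradient. Halve($q$) acts on the current iterate $\theta$ as follows.

1. Set $G=\|\nabla f(\theta)\|$.
2. For *epochs* $i=0,\dots,J$:
   - For *blocks* $j=i,i-1,\dots,0$, repeat (a) and (b) until the step sizes used in the block, including those of nested calls, sum to at least $\tau_j$.
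     - (a) Take a step of size $\tau_j/N$.
     - (b) While $\|\nabla f(\theta)\|>KG$: if $q=3m$, end the round (*overflow*); otherwise call Halve($q+1$).
   - After block $0$, return if $\|\nabla f(\theta)\|\le G/2$.
3. Return.

There is no momentum, projection or line search, and no step is undone.

### 3.3 Convergence analysis

**Theorem 3.4.** *Under Assumptions 3.1–3.3, let*

$$\mu_0=\frac{\alpha}{2T(1+\overline C)},\qquad\Lambda=\frac{3\Lambda_0^2}{\mu_0},\qquad J=2+\Big\lceil\log_2\frac{6\Lambda_0^2}{\mu_0^2}\Big\rceil.$$

*Suppose $\nu^2M\le10^{-5}\alpha/L_1$ and $(1+\nu\sqrt M)\|\theta_0-\theta_*\|\le R$. Then Algorithm 1 stays in $\Theta$, and for every $l$,*

$$\|\theta_l-\theta_*\|^2\le(1+\nu\sqrt M)^2\exp\Big(-\frac{\alpha}{10^4L_1}\Big\lfloor\frac lM\Big\rfloor\Big)\|\theta_0-\theta_*\|^2.\tag{3}$$

Thus $O(M(L_1/\alpha)\log(1/\varepsilon))$ updates give relative error $\varepsilon\le1/2$. The bound does not involve $n$ or the weights $d_k$, and holds whether or not the optimal policy is stable. With the regularity constants fixed, $M=T^{o(1)}$ whenever $m=o(\log T/\log\log T)$.

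**Theorem 3.5.** *Under Assumptions 3.1 and 3.2 with $\Theta=\mathbb R^n$, let $J=2+\lceil\log_2(\Lambda_0/L_1)\rceil$ and $\Lambda=10^5\,2^JL_1$, and suppose $\nu^2M\le10^{-5}$. Take any $\theta_0$ and put $\Delta=f(\theta_0)-\inf f$. Then $\Delta\le\max\{1,\max_k\phi_k(\theta_0)\}$, and no round ends at a higher cost than it starts. Moreover:*

*(a) Within $M(1+10^7L_1\Delta/\varepsilon^2)$ updates, Algorithm 1 reaches a point with $V_T\le V_T(\theta_0)$ and $\|T^{-1}\nabla\log V_T\|\le2\varepsilon$.*

*(b) Suppose $\|\nabla f\|^2\ge2\alpha'(f-\inf f)$ on $\{f\le f(\theta_0)\}$, where $0<\alpha'\le L_1$. For $\varepsilon\le1/2$, it reaches $f-\inf f\le\varepsilon\Delta$ within $O(M(L_1/\alpha')\log(1/\varepsilon))$ updates.*

*Remark 3.6.* Part (a) concerns the growth rate $T^{-1}\log V_T$, so it is informative during the unstable phase of training. At policies with a fixed stability margin, this gradient is already $O(1/T)$.

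Both proofs rest on one observation. The displacements of nested calls have pairwise angles that are nearly right or obtuse. An $m$-dimensional space has no room for $3m$ such vectors. An overflow therefore certifies that the algorithm has advanced far enough for the span of the $\nabla\phi_k$ to turn.

### 3.4 Lower bounds

**Theorem 3.7.** *Let $m\ge2$, $0<\nu\le1$ and $Q=4\sqrt m/\nu$. Let $Z\ge1$ be an integer with $Z^mQ^{Z+2}\le(T/(6m))^{1/(m-1)}$. There is an instance of Assumptions 3.1–3.3, with $\alpha=L_1=L_2=1$ and $\overline C=2$, having the following property. For every integer $i\ge1$ there is $\theta_0\ne\theta_*$ such that, for every learning-rate rule, some errors allowed by (2) force*

$$\|\theta_l-\theta_*\|\ge Q^{-i}\|\theta_0-\theta_*\|\qquad\text{for all }l<iZ^{m-1}.\tag{4}$$

*The rule may know the instance and use negative rates.*

For fixed $m$ and $\nu=(\log T)^{-c}$ with $c>0$, one can take $Z=\Theta(\log T/\log\log T)$. Relative error $\varepsilon<1/Q$ then requires $(\log T)^{m-1-o(1)}\log(1/\varepsilon)$ updates. For $c>6m$ and large $T$, Theorem 3.4 also applies. The optimal exponent of $\log T$ then lies between $m-1$ and $12m$.

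**Proposition 3.8.** *Let $\nu=0$. Over instances of Assumptions 3.1–3.3 with $m\le2$ and $\alpha=L_1=L_2=1$, the worst-case number of updates for relative error $\varepsilon$ is:*

*(a) $\Omega(T^2\log(1/\varepsilon))$ for positive rates satisfying (1);*

*(b) $\Omega(\sqrt T\log(1/\varepsilon))$ for rates $\eta_l=\psi_l(V_T(\theta_l))$, where the continuous functions $\psi_l$ are fixed in advance.*

Part (b) covers every continuously differentiable mapping of the cost, combined with any predetermined schedule.

## 4 CONCLUSION

For a fixed number of modes, learning rates alone reduce the horizon dependence of log-mapped policy gradient from polynomial to polylogarithmic, in any dimension. We have not optimized the constants and make no claim about practical horizons. The exact exponent remains open, as does a version of Theorem 3.7 for $\nu=0$.

## REFERENCES

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

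L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

H. Brézis. *Opérateurs maximaux monotones*. North-Holland, 1973.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

P. Delsarte, J.-M. Goethals and J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

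Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 1975.

K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.

I. Loshchilov and F. Hutter. SGDR: Stochastic gradient descent with warm restarts. *ICLR*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

W. Zhang, L. M. Nguyen, S. Das, A. Megretski, L. Daniel and T.-W. Weng. On the fast convergence of unstable reinforcement learning problems. ICLR submission and supplementary material, 2023. Earlier version: ICML DARL Workshop, 2022.

Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

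## ORGANIZATION OF APPENDIX

- Appendix A constructs the ill-conditioned instances.
- Appendix B proves Proposition 3.8.
- Appendix C proves Theorems 3.4, 3.5 and 3.7.

## A EXAMPLE ON COMPETING MODES

Let $n=m$, and let $O$ be an orthogonal $m\times m$ matrix with constant first column. Choose $c_1=0$ and $c_2,\dots,c_m\in[0,1/2]$. Put $\xi_k=(O_{kj}c_j)_{j=1}^m$, $d_k=1$ and

$$\phi_k(\theta)=1+\langle\xi_k,\theta\rangle+\tfrac12\|\theta\|^2.$$

We have $\|\xi_k\|\le1/2$, $\sum_k\xi_k=0$ and $\sum_k\xi_k\xi_k^\top=\operatorname{diag}(c_j^2)$. Hence $\phi_k\ge7/8$ everywhere. Assumptions 3.1–3.3 hold with $\theta_*=0$, $R=1/2$, $\alpha=L_1=L_2=1$ and $\overline C=2$.

Since $h(1)=T+1$, $h'(1)/h(1)=T/2$ and $h''(1)/h(1)=T(T-1)/3$,

$$H:=\nabla^2\log V_T(0)=\operatorname{diag}(H_j),\qquad H_j=\frac T2\Big(1+\frac{2(T-1)}{3m}c_j^2\Big).\tag{5}$$

## B COMPARING NESTED RATES WITH PRESCRIBED RATES

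*Proof of Proposition 3.8.* (a) Take $m=n=1$ and $\phi(\theta)=(1+\theta^2)/2$ on $|\theta|\le1/2$. Condition (1) gives $\eta_l<1/(2T^2)$. For $0<x\le5/8$ we have $h'(x)/h(x)\le1/(1-x)\le3$. Therefore $|\theta_{l+1}|\ge(1-3/(2T^2))|\theta_l|$.

(b) Use Appendix A with $m=2$. As $c_2$ varies, $V_T(0)=2(T+1)$ stays fixed, while $H_2$ covers $[T/2,\chi T/2]$ with $\chi=1+(T-1)/12$. Let $\theta_0\to0$ along the second axis. Then

$$\frac{\|\theta_l\|}{\|\theta_0\|}\to\Big|\prod_{i<l}\big(1-\psi_i(2T+2)H_2\big)\Big|.$$

The product is a polynomial in $H_2$ of degree at most $l$ with value $1$ at $0$. By the classical Chebyshev bound, its modulus is at least $((\sqrt\chi-1)/(\sqrt\chi+1))^l$ somewhere on the interval. □

## C THEORETICAL RESULTS ON NESTED LEARNING RATES

### C.1 The root of the cost

**Lemma C.1.** *Under Assumptions 3.1 and 3.2, let*

$$\omega_k=\frac{f\,d_kh'(\phi_k)}{TV_T},\qquad\omega=\sum_k\omega_k,\qquad U(y)=\operatorname{span}\{\nabla\phi_k(y):k\le m\}.$$

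*On $\Theta$ we have $1/2\le f\le\max\{1,\max_k\phi_k\}$, $\omega\le1$ and $-L_1I\preceq\nabla^2f\preceq\Lambda_0I$. For $x,y\in\Theta$,*

$$\operatorname{dist}(\nabla f(x),U(y))\le L_1\omega(x)\|x-y\|.\tag{6}$$

*Under Assumption 3.3, also $\nabla^2f\succeq\mu_0I$ and*

$$2\langle\nabla f(x),x-\theta_*\rangle\ge\alpha\,\omega(x)\|x-\theta_*\|^2.\tag{7}$$

*Proof.* Direct integration gives $h(x)=(T+1)\int_0^1(1-s+sx)^T\,ds$. Draw $k$ with probability $d_k/d$, draw $s$ uniformly from $[0,1]$, and let $W=1-s+s\phi_k$. Then $f=(\mathbb EW^T)^{1/T}$, which gives both bounds on $f$.

Next, $\nabla f=\sum_k\omega_k\nabla\phi_k$, which gives (6). Jensen's inequality gives $\omega=f^{1-T}\mathbb E[sW^{T-1}]\le1$. Differentiating again,

$$\nabla^2f=\sum_k\omega_k\nabla^2\phi_k+(T-1)\Big(f^{1-T}\mathbb E[W^{T-2}\nabla W\nabla W^\top]-\frac{\nabla f\nabla f^\top}f\Big).$$

The large bracket is positive semidefinite by Cauchy–Schwarz. It is at most $(L_2^2/f)I\preceq2L_2^2I$ by Jensen's inequality. This proves the Hessian bounds.

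Under Assumption 3.3, the inequality $(1+x)h'(x)\ge h(x)$ gives $\omega\ge1/(2T(1+\overline C))$, so $\nabla^2f\succeq\mu_0I$. Strong convexity also gives

$$\langle\nabla f(x),x-\theta_*\rangle\ge\sum_k\omega_k(x)\big(\phi_k(x)-\phi_k(\theta_*)\big)+\tfrac\alpha2\omega(x)\|x-\theta_*\|^2.$$

By convexity of $h$, the sum is at least a positive multiple of $V_T(x)-V_T(\theta_*)\ge0$. □

### C.2 Comparison with gradient flows

In Sections C.2 and C.3, $f$ is any function on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient that satisfies, for some $\lambda\ge0$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac\lambda2\|y-x\|^2.\tag{8}$$

We assume $\lambda\tau_J\le10^{-5}$ and $\beta:=\nu^2M/J\le10^{-5}$. In particular $\nu\le10^{-12}$. The steps are

$$\theta_{l+1}=\theta_l-\gamma_l(g_l+e_l),\qquad g_l=\nabla f(\theta_l),\qquad\|e_l\|\le\nu\|g_l\|.$$

Put $\delta=2K/\sqrt N=10^{-6}/(m\sqrt J)$.

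The value $G$ of a call is its *level*, and the calls it makes directly are its *children*. A step that the call takes itself has *budget* $b_l=2KG$. By instruction (b), $\|g_l\|\le b_l/2$.

A stretch $I$ of consecutive steps has *duration* $|I|=\sum\gamma_l$ and *energy* $S(I)=\sum\gamma_l^2b_l^2$. We measure time from its start by $t_{l+1}=t_l+\gamma_l$, and write $\theta(t)$ for the linear interpolation of its iterates. Blocks and calls include their nested steps.

In epoch $0$, each step multiplies the gradient norm by at most $1+2/N$. Since $e^2<K$, this epoch has exactly $N$ steps and no children.

A *cut* is a nonempty initial segment of a round that has at most $M/J$ steps, has duration at most $10\tau_J$, and does not stop partway through an epoch $0$. Lemma C.5 will show that the whole round is a cut. Every duration $t$ within a cut satisfies $\lambda t\le10^{-4}$.

A *flow* is a solution of $\dot u=-\nabla f(u)$, and its *speed* is $\|\nabla f(u)\|$. The next lemma adapts the regularization estimate of Brézis (1973); see also Ambrosio et al. (2005).

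**Lemma C.2.** *Let $t>0$ and $\lambda t\le10^{-4}$. Over time $t$, the speed of a flow grows by a factor at most $e^{\lambda t}\le1.001$. For every $z$,*

$$\|\nabla f(u(t))\|^2\le e^{8\lambda t}\big(\|\nabla f(z)\|^2+\|u(0)-z\|^2/t^2\big).$$

*Proof.* By (8), $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\lambda\|x-y\|^2$. Thus two flows separate by a factor at most $e^{\lambda t}$. Applying this to $u$ and its time shifts proves the first claim.

Put $g=\|\nabla f(z)\|$ and $\rho=\|u(0)-z\|$. The same inequality gives $\|u(s)-z\|\le X:=e^{\lambda t}(\rho+tg)$ for $s\le t$. Let

$$\Phi(s)=\|u(s)-z\|^2+2s\big(f(u(s))-f(z)\big).$$

By (8), $\Phi'(s)\le\lambda X^2-2s\|\nabla f(u(s))\|^2$ and $\Phi(t)\ge-t^2g^2-\lambda tX^2$. Integrating and using the first claim,

$$e^{-2\lambda t}t^2\|\nabla f(u(t))\|^2\le\rho^2+t^2g^2+2\lambda tX^2\le(1+5\lambda t)(\rho^2+t^2g^2).\qquad\square$$

For a flow $w$ and $t\in[t_l,t_{l+1})$, define

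$$P(t)=\langle g_l-\nabla f(w(t)),\theta_l-w(t)\rangle+2\lambda\|\theta_l-w(t)\|^2\ge0,\qquad D_w(I)=2\int_0^{|I|}P.$$

The following comparison is in the spirit of Kobayashi (1975).

**Lemma C.3.** *Let $I$ lie in a cut, and let $w$ have speed at most $b_l$ during each step $l$ of $I$. Put $\rho=\|\theta(0)-w(0)\|$ and $S=S(I)$. Then*

$$\max_t\|\theta(t)-w(t)\|\le(1+8\lambda|I|)\rho+2\sqrt S,\tag{9}$$

$$\|\theta(|I|)-w(|I|)\|^2+D_w(I)\le(1+2\beta+16\lambda|I|)\rho^2+4S.\tag{10}$$

*Proof.* Let $X$ be the maximum in (9). During step $l$,

$$\tfrac12\tfrac d{dt}\|\theta(t)-w\|^2=-P+2\lambda\|\theta_l-w\|^2+(t-t_l)\langle g_l-\nabla f(w),g_l+e_l\rangle-\langle e_l,\theta(t)-w\rangle.$$

Here $\|\theta_l-w\|^2\le2X^2+3S$, and the third term is at most $2(1+\nu)(t-t_l)b_l^2$. Cauchy–Schwarz gives

$$\sum_{l\in I}\gamma_l\|e_l\|\le\sqrt{\beta S}.\tag{11}$$

Integrating, for every $t\le|I|$,

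$$\|\theta(t)-w(t)\|^2+2\int_0^tP\le E:=\rho^2+2.01S+2X\sqrt{\beta S}+8\lambda|I|X^2.$$

In particular $X^2\le E$, and solving this quadratic inequality gives (9). Also $2X\sqrt{\beta S}\le\beta X^2+S$, so $E\le\rho^2+3.01S+(\beta+8\lambda|I|)E$. This gives (10). □

### C.3 Analysis of one round

Fix a cut and restrict all calls and blocks to it. Consider a call with level $G$ and starting point $p$. If $i$ is the last epoch in which it took a step, its *scale* is $\sigma=\tau_i$ and its *reach* is $r=G\sigma$. Note that $\lambda r\le10^{-5}G$. Let $u$ be the flow starting from $p$.

**Lemma C.4.** *Every call in a cut has the following properties.*

*(a) Its duration lies in $[\sigma/2,8\sigma]$, its energy is at most $4\delta^2r^2$, and $\|\theta(t)-u(t)\|\le4\delta r$ throughout. Each child has reach at most $140\delta r$. Each child that has returned has halved the gradient norm.*

*(b) After a completed epoch $i$, $\|\nabla f(\theta)\|\le1.01\|\nabla f(u(\tau_i))\|+G/100$.*

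*(c) The speed of $u$ is at least $G/4$ on $[0,\sigma/2]$.*

*(d) If a flow $w$ has speed at most $G/200$ during the call, then $D_w\ge r^2/256$ over the call.*

*Proof.* We induct from the deepest calls upward, so all four properties hold for the children.

*Parts (a) and (b).* We treat the blocks in order. We claim that block $j$ of epoch $i$, denoted $I$, satisfies

$$|I|\le2\tau_j,\qquad S(I)\le2\delta^2G^2\tau_j^2.\tag{12}$$

We also claim that if it is completed, at time $t$ of the call, then some point $z$ satisfies

$$\|\theta(t)-z\|\le4\delta G\tau_j,\qquad\|\nabla f(z)\|^2\le e^{8\lambda t}\big(\|\nabla f(u(\tau_i))\|^2+64(i-j)\delta^2G^2\big).\tag{13}$$

Summing (12) over the blocks of epochs $0,\dots,i$ gives duration at most $8\tau_i$ and energy at most $4\delta^2G^2\tau_i^2$.

Write $\tau=\tau_j$. At the start of $I$ there is a point $z_0$ within $8\delta G\tau$ of the iterate, with $\|\nabla f(z_0)\|\le1.01G$. For the first block take $z_0=p$. Otherwise use (13) for the preceding block.

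The flow $w$ from $z_0$ has speed at most $2G$. Every child has level above $KG$, so (d) applies to it with this flow. Let $Y$ be the sum of the squared reaches of the children in $I$. The call takes at most $N$ steps of its own in $I$, so

$$S(I)\le\delta^2G^2\tau^2+4\delta^2Y.$$

Since $P\ge0$, inequality (10) yields

$$Y/256\le D_w(I)\le69\delta^2G^2\tau^2+16\delta^2Y.$$

Hence $Y\le(140\delta G\tau)^2$. This proves the energy bound in (12) and the bound on the reaches. Every child therefore has scale below $\tau_J$, so it can only have returned by halving the gradient norm.

Less than $\tau$ time elapses in $I$ before the call's last own step there. The children following that step have levels above $KG$, each at most half the previous one. Their reciprocal levels sum to at most $2/(KG)$. Consequently

$$|I|\le\tau+\frac\tau N+8\cdot140\delta G\tau\cdot\frac2{KG}\le2\tau.$$

To prove (13) for $j=i$, take $z=u(t)$. Apply (9) to the call so far, and apply Lemma C.2 using $t\ge\tau_i$.

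For $j<i$, run the flow from the first iterate of $I$ for time $|I|\ge\tau$, and let $z$ be its endpoint. Its speed is at most $2KG$, so (9) and (12) give the distance bound. Lemma C.2 gives

$$\|\nabla f(z)\|^2\le e^{8\lambda|I|}\big(\|\nabla f(z_0)\|^2+64\delta^2G^2\big),$$

which completes (13).

Part (a) now follows from (12) and (9). The duration is at least $\sigma/2$ because epoch $0$ and all epochs before the last are complete. Part (b) follows from (13) with $j=0$, since $\Lambda\tau_0=1$ and $8\sqrt J\delta\le8\cdot10^{-6}$.

*Part (c).* If $\sigma=\tau_0$, smoothness bounds the speed below by $G-1.001G\Lambda\tau_0/2$. Otherwise the call did not return after the preceding epoch. Then (b) gives $\|\nabla f(u(\sigma/2))\|>0.48G$, and Lemma C.2 covers earlier times.

*Part (d).* Let $y=u(\sigma/2)$, and consider a step with $t_l\le\sigma/4$. Parts (a) and (c), together with (8), give

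$$\|\theta_l-y\|\le r,\qquad f(\theta_l)\ge f(u(t_l))-5\delta Gr,\qquad f(u(t_l))-f(y)\ge Gr/64.$$

Apply (8) to the pairs $(\theta_l,w)$ and $(w,y)$, and use $\|y-w\|^2\le2\|\theta_l-w\|^2+2\|\theta_l-y\|^2$. During this step,

$$\begin{aligned}P&\ge f(\theta_l)-f(y)-\langle\nabla f(w),\theta_l-y\rangle-\lambda\|\theta_l-y\|^2\\&\ge Gr\Big(\frac1{64}-5\delta-\frac1{200}-10^{-5}\Big)\ge\frac{Gr}{128}.\end{aligned}$$

Integrating over $[0,\sigma/4]$ proves (d). □

**Lemma C.5.** *A whole round is a cut, with at most $M/(2J)$ steps and duration at most $8\tau_J$. Any two iterates of a call are within $9r$ of each other, and its last iterate $\theta$ satisfies $\|\theta-p\|\ge r/40$. If the call has returned, then*

$$\|\nabla f(\theta)\|\le2G,\qquad f(\theta)\le f(p)-Gr/40.\tag{14}$$

*Proof.* A call takes at most $N(J+1)(J+2)/2\le1.5NJ^2$ steps of its own. After each, the gradient norm is at most $(1+2^{J+1}/N)KG\le2^JKG$. Within a cut, Lemma C.4(a) therefore allows at most $J$ children to follow that step.

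Let $A_q$ be the largest number of steps in a call at depth $3m+1-q$, with $A_0=0$. Then $A_q\le1.5NJ^2(1+JA_{q-1})$, so $JA_q\le\frac12(4NJ^3)^q$. Every cut thus has at most $M/(2J)$ steps and duration at most $8\tau_J$.

The first epoch of the round is a cut. If the round continues past a cut, appending the next step, or the next whole epoch $0$, gives another cut. Hence the round is finite and is itself a cut.

Two iterates of a call differ by at most $8.01r+8\delta r\le9r$. At its final time $t\ge\sigma/2$, Lemma C.4(c) and (8) give

$$Gr/32\le f(p)-f(u(t))\le1.001G\|u(t)-p\|.$$

Since $\|\theta-u(t)\|\le4\delta r$, we get $\|\theta-p\|\ge r/40$. If the call has returned, Lemma C.4(b) gives $\|\nabla f(\theta)\|\le2G$. Then (8) gives $f(\theta)\le f(u(t))+9\delta Gr$, which proves (14). □

The next lemma uses the polynomial method of Delsarte et al. (1977).

**Lemma C.6.** *Let $v_1,\dots,v_{3m}$ be unit vectors with pairwise inner products at most $c=1/(10m)$. If $\dim U\le m$, then some $v_j$ has $\operatorname{dist}(v_j,U)>1/4$.*

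*Proof.* Suppose not. Put $x_{ij}=\langle v_i,v_j\rangle$ and $A=\sum_iv_iv_i^\top$, and let $\Pi$ be the orthogonal projection onto $U$. Then

$$\sum_{i,j}x_{ij}^2=\|A\|_F^2\ge\frac{(\operatorname{tr}\Pi A)^2}m\ge9m(15/16)^2.$$

Also $\sum_{i,j}x_{ij}\ge0$. Therefore

$$\sum_{i,j}(x_{ij}+1)(x_{ij}-c)\ge9m\big((15/16)^2-0.1\big)>6m.$$

But the off-diagonal terms are nonpositive, and the $3m$ diagonal terms are each at most $2$. □

**Lemma C.7.** *Suppose a round overflows and (6) holds for all pairs of its iterates. Then*

$$\Omega:=\sum_{l\text{ in the round}}\gamma_l\,\omega(\theta_l)\ge\frac1{1500L_1}.$$

*Proof.* At the final iterate $\theta$, there are $3m$ active calls. Index them from the outermost, with data $p_i,G_i,\sigma_i,r_i$. Put $a_i=\theta-p_i$ and $v_i=a_i/\|a_i\|$. For $i<j$, the algorithm and Lemmas C.4 and C.5 give

$$G_i\le G_j/K,\qquad r_j\le140\delta r_i,\qquad\|p_j-p_i\|\le9r_i.$$

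Also $r_i/40\le\|a_i\|\le9r_i$ for every $i$.

Compare call $j$ with the flow starting from $p_i$. During call $j$, this flow moves by at most $8.01r_j/K$. Hence (9) gives

$$\begin{aligned}\|a_i\|&\le(1+64\lambda\sigma_j)\|p_j-p_i\|+4\delta r_j+8.01r_j/K\\&\le\|a_i-a_j\|+(4\delta+9/K)r_j.\end{aligned}$$

The second line uses $576\lambda\sigma_jr_i\le0.01r_j/K$. On the other hand,

$$\|a_i-a_j\|\le\|a_i\|-\langle v_i,a_j\rangle+\frac{\|a_j\|^2}{2\|a_i\|}.$$

Combining the two bounds,

$$\langle v_i,v_j\rangle\le180\frac{r_j}{r_i}+40\Big(4\delta+\frac9K\Big)\le25360\delta+\frac{360}K<\frac1{10m}.$$

By Lemma C.6, some $a_j$ is farther than $r_j/160$ from $U(\theta)$. Now $a_j=-\sum\gamma_l(g_l+e_l)$, summed over call $j$. Inequalities (6) and (11) give

$$r_j/160<9L_1r_j\Omega+2\delta r_j,$$

and the claim follows. □

### C.4 Convergence

**Theorem 3.4 (Restated).** *Under Assumptions 3.1–3.3, with the stated parameters and conditions on $\nu$ and $\theta_0$, the iterates stay in $\Theta$ and satisfy (3).*

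*Proof.* **Extension.** We first extend the gradient outside $\Theta$, using the interpolation construction of Taylor et al. (2017). Put $\hat f=f-\frac{\mu_0}4\|\cdot\|^2$ and $c=\mu_0/(2\Lambda_0^2)$. By Lemma C.1, for $y,z\in\Theta$,

$$\hat f(z)\ge\hat f(y)+\langle\nabla\hat f(y),z-y\rangle+\tfrac c2\|\nabla\hat f(z)-\nabla\hat f(y)\|^2.$$

Define the convex function

$$\psi(x)=\max_{y\in\Theta}\Big[\hat f(y)+\langle\nabla\hat f(y),x-y\rangle+\tfrac c2\|\nabla\hat f(y)\|^2\Big].$$

At $x=z-c\nabla\hat f(z)$, the preceding inequality shows that $y=z$ attains the maximum. Thus $\nabla\hat f(z)\in\partial\psi(x)$. The Moreau envelope $z\mapsto\min_x[\psi(x)+\|x-z\|^2/(2c)]$ is convex and $1/c$-smooth, and by this inclusion its gradient equals $\nabla\hat f$ on $\Theta$.

Adding back the quadratic gives a $\Lambda$-smooth, $\mu$-strongly convex function with $\mu=\mu_0/2$, whose gradient equals $\nabla f$ on $\Theta$. We analyze the run on this function, still denoted $f$, with $\lambda=0$. We show that it never leaves $\Theta$, so it coincides with the original run.

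**Any round.** Let a round start at distance $R_0$ from $\theta_*$. For any of its cuts, use the constant flow $w\equiv\theta_*$, and put

$$D=D_w=2\sum\gamma_l\langle g_l,\theta_l-\theta_*\rangle.$$

Lemma C.4(a,d) gives $S\le D/8$. By (10), the last iterate of the cut satisfies

$$\|\theta-\theta_*\|^2\le(1+2\beta)R_0^2-D/2.\tag{15}$$

Inside an epoch $0$, an exact step does not increase the distance to $\theta_*$, and the error adds at most $\nu/N$ times that distance. Each epoch $0$ begins at the start of the round or at the end of a cut. Hence all iterates of the round lie within $e^{\beta+\nu}R_0$ of $\theta_*$, and the last lies within $e^\beta R_0$.

Group the rounds into *stages* of $J$ rounds. A stage has at most $M$ steps. During it, the distance grows by a factor at most $e^{J\beta+\nu}\le1+\nu\sqrt M$.

By induction on stages, it suffices to show that a stage lying in $\Theta$ multiplies the squared distance by at most $\exp(-10^{-4}\alpha/L_1)$.

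**A stage without overflow.** Since $\tau_J\ge4/\mu$, Lemma C.2 with $z=\theta_*$ gives

$$\|\nabla f(u(\tau_J))\|\le\|p-\theta_*\|/\tau_J\le G/4.$$

By Lemma C.4(b), every round of the stage halves the gradient norm. The distance is therefore multiplied by at most $2^{-J}\Lambda/\mu\le1/4$. This suffices because $\alpha\le L_1$.

**A stage with an overflow.** Let $R_0$, $D$ and $S$ refer to an overflowing round. Expanding the squared distance at each step and using (11), every iterate of this round satisfies

$$\|\theta_l-\theta_*\|^2\ge R_0^2-D-2.02R_0\sqrt{\beta S}\ge0.99R_0^2-\tfrac98D.$$

So either $D\ge R_0^2/3$, or all these squared distances are at least $R_0^2/2$. In the second case, (7) and Lemma C.7 give

$$D\ge\frac{\alpha\Omega R_0^2}2\ge\frac{\alpha R_0^2}{3000L_1}.$$

The final bound also holds in the first case. By (15), the stage multiplies the squared distance by at most

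$$\exp\Big(2J\beta-\frac\alpha{6000L_1}\Big)\le\exp\Big(-\frac\alpha{10^4L_1}\Big).\qquad\square$$

**Theorem 3.5 (Restated).** *Under Assumptions 3.1 and 3.2 on $\mathbb R^n$, with the stated parameters and condition on $\nu$, no round increases the cost, and bounds (a) and (b) hold from any $\theta_0$.*

*Proof.* Lemma C.1 gives the bound on $\Delta$. It also shows that Sections C.2 and C.3 apply with $\lambda=L_1$ and $\tau_J=10^{-5}/L_1$. Since $\omega\le1$, each round has $\Omega\le8\tau_J<1/(1500L_1)$. By Lemma C.7, no round overflows.

By (14), each round lowers $f$ and at most doubles the gradient norm. Call a round *long* if it fails to halve that norm. A long round has scale $\tau_J$, so it lowers $f$ by at least

$$G^2/(4\cdot10^6L_1).\tag{16}$$

Let $G_0=\|\nabla f(\theta_0)\|$. Smoothness gives $G_0^2\le2\Lambda_0\Delta\le2^JL_1\Delta$.

(a) Suppose the gradient norm exceeds $\varepsilon$ initially and after each of the first $q$ rounds. By (16), the number $q'$ of long rounds among them is at most $4\cdot10^6L_1\Delta/\varepsilon^2$. Also $\varepsilon<2^{2q'-q}G_0$. Hence

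$$q\le2q'+\log_2(G_0/\varepsilon)\le\frac J2+(8\cdot10^6+1)\frac{L_1\Delta}{\varepsilon^2}.$$

Each round has at most $M/J$ steps, and $\|T^{-1}\nabla\log V_T\|=\|\nabla f\|/f\le2\|\nabla f\|$. This proves (a).

(b) If at least a third of the first $q$ rounds are long, then (16) and gradient dominance give

$$f-\inf f\le\exp\Big(-\frac{q\alpha'}{6\cdot10^6L_1}\Big)\Delta.$$

Otherwise the gradient norm is at most $2^{-q/3}G_0$, so $f-\inf f\le4^{-q/3}2^J(L_1/\alpha')\Delta$. In both cases $q=O(J+(L_1/\alpha')\log(1/\varepsilon))$ rounds suffice. □

### C.5 Lower bound for every learning-rate rule

**Theorem 3.7 (Restated).** *For $m\ge2$, $0<\nu\le1$ and $Z^mQ^{Z+2}\le(T/(6m))^{1/(m-1)}$, there is an instance on which, from a suitable start, errors allowed by (2) force (4) against every rule.*

*Proof.* Put $B=(T/(6m))^{1/(m-1)}$ and $\zeta=\nu/(2\sqrt m)=2/Q$. By (5), we can choose the $c_j$ in Appendix A so that $H_j=(T/2)B^{j-1}$.

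Write $g=\nabla\log V_T$. Since $H$ is invertible, there is $r_0\in(0,1/4]$ such that $\|g(x)-Hx\|\le\nu\|g(x)\|/3$ whenever $\|x\|\le r_0$.

**The adversary.** Suppose the rule chooses rate $\eta$ at $x$. If $\|x\|\le r_0$, the adversary takes $x-\eta Hx$ and moves each coordinate away from zero by $\zeta\|\eta Hx\|$. The next iterate $x^+$ then satisfies

$$|x_j^+|=|1-\eta H_j||x_j|+\zeta\|\eta Hx\|.\tag{17}$$

This is allowed by (2), because the total error is at most $(\frac\nu3+\frac\nu2\cdot\frac43)\|\eta g(x)\|=\nu\|\eta g(x)\|$. Equation (17) has three consequences:

1. $|x_j^+|\ge\zeta|x_j|$.
2. For $j<m$, $|x_{j+1}^+|\ge\zeta(|x_j|-|x_j^+|)$.
3. For $j<m$, if $|x_j^+|<|x_j|$, then $|x_{j+1}|<|x_j|/(\zeta B)$.

If $\|x\|>r_0$, the adversary moves $x-\eta g(x)$ radially outward by $\nu\|\eta g(x)\|$. In both regions $\|x^+\|\ge\zeta\|x\|$.

**Claim.** For a trajectory $x(\cdot)$ obeying (17), if $a\le b$ and $|x_j(b)|<Q^{-i}|x_j(a)|$, then $b-a\ge iZ^{m-j}$.

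We induct downward on $j$. For $q=0,\dots,i$, let $A_q=Q^{-q}|x_j(a)|$, and let $t_q$ be the first $t\ge a$ with $|x_j(t+1)|<A_q$. Then $|x_j(t_q)|\ge A_q$. Fact 1 gives $|x_j(t_{q+1})|<A_{q+1}/\zeta=A_q/2$. Hence $a\le t_0<\dots<t_i<b$, which settles $j=m$.

Let $j<m$, and suppose $t_{q+1}-t_q<Z^{m-j}$. Then some step $t\in[t_q,t_{q+1})$ lowers $|x_j|$ by more than $A_q/(2Z^m)$. Fact 2 at step $t$ and Fact 3 at step $t_{q+1}$ give

$$|x_{j+1}(t+1)|>\frac{\zeta A_q}{2Z^m},\qquad|x_{j+1}(t_{q+1})|<\frac{A_q}{2\zeta B}.$$

The ratio of the second coordinate value to the first is below $Z^m/(\zeta^2B)\le Q^{-Z}$. The claim for $j+1$ gives $t_{q+1}-t-1\ge Z^{m-j}$, a contradiction. Thus each of the $i$ gaps is at least $Z^{m-j}$, which proves the claim.

**The initial point.** Put $L=iZ^{m-1}$ and $\theta_0=(r_0\zeta^L,0,\dots,0)$. Suppose (4) fails at some $l<L$. Each step multiplies the norm by at least $\zeta$, so all earlier iterates have norm at most $\zeta^{-L}\|\theta_l\|<r_0$. They therefore obey (17). The claim with $j=1$ gives $l\ge L$, a contradiction. □
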